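# Reachability in Two-Clock Timed Automata over a Number Field is Decidable Exactly up to Degree Two

Claude

*Autonomous unpublished manuscript*

**Abstract.** With rational constants, reachability in two-clock timed automata is PSPACE-complete [6]. We allow the constants to come from a real number field $K$. We show that reachability is decidable if $K$ has degree at most two, and undecidable if $K$ has any larger degree. The same holds for bounded one-counter automata.

## 1 Introduction

A timed automaton [1] is a finite automaton with real-valued clocks, which it can reset and compare with constants. The *reachability* problem asks whether it can enter a given location. For rational constants, the complexity of this problem is known for every number of clocks. Alur and Dill proved that it is PSPACE-complete [1], Courcoubetis and Yannakakis that three clocks suffice for hardness [3], and Laroussinie et al. that the one-clock case is NLOGSPACE-complete [9]. Haase et al. showed that the two-clock case is equivalent to reachability in *bounded one-counter automata* [8], which Fearnley and Jurdziński proved to be PSPACE-complete [6].

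The region construction behind the general upper bound needs a common unit for all constants. There may be no such unit when the constants are computed from the geometry or the dynamics of a system, and Miller was led to timed automata with algebraic constants by the study of hybrid systems [10]. He and Puri [12] showed that irrational constants make reachability undecidable. With one clock they do no harm, because only the order of the constants matters.

We know of no result that settles the case of two clocks. Miller simulates a two-counter machine with three clocks, which provide two independent clock differences. Two clocks provide only one. A single real number can store several integers, but a comparison only reveals its most significant part. Fearnley and Jurdziński captured this restriction in their *counter-stack automata*, where a counter can be tested only if all counters above it are known.

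Two recent papers show that one clock difference is nevertheless powerful. Chen et al. proved that bounded one-counter automata remain PSPACE-hard with a single location [2]. Tan and Wang proved that it is undecidable whether a two-clock automaton reaches its target for *some* values of two integer parameters [14]. In their reduction the unknown parameters encode a solution of a Diophantine system, and each choice of parameters gives an ordinary instance with integer constants. In our problem there are no unknowns: every constant is given explicitly.

**Our contribution.** For every real number field $K$, we determine whether reachability is decidable for two-clock timed automata with constants in $K$. It is decidable if and only if $K$ has degree at most two. For example, it is decidable over $\mathbb Q(\sqrt2)$, and undecidable over $\mathbb Q(\sqrt[3]{2})$. The same classification holds for bounded one-counter automata.

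The main work is the undecidability proof. We build one finite automaton that behaves, on small clock values, like a second automaton with smaller constants. The second behaves like a third on still smaller values, and so on without end. Each change of scale performs one step of a queue machine. The proof uses two intermediate models, *reflection systems* and *printers*. Printers read the digits of their counter from the top down, as counter-stack automata do [6]. The idea of a hierarchy in which each level simulates the next comes from Gács [7] and from Durand et al. [5]. Using a description twice, once to build and once to copy, goes back to von Neumann [15]. What is new is that this can be done with translations of a single bounded number, and that degree three gives enough room to do it.

For decidability, we show that every gap in the reachable set has its endpoints in the group generated by the constants. This reduces the problem to the monadic theory of a Sturmian word, which is decidable by a theorem of Semenov [13]. We do not determine the complexity in the quadratic case. Nor do we classify sets of constants such as $\mathbb Q+\mathbb Q\sqrt2+\mathbb Q\sqrt3$, which are not fields.

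## 2 Automata over a number field

Throughout, $K\subseteq\mathbb R$ is a field of finite degree over $\mathbb Q$. Its elements are given by rational coordinates in a fixed basis, so arithmetic and comparisons are exact.

A *two-clock timed automaton over $K$* has finitely many locations and edges. Each edge has a guard and a set of clocks to reset. A guard is a conjunction of comparisons, strict or not, between a clock and a constant in $K$. Both clocks start at $0$, and between edges they advance together by any non-negative real delay. The reachability problem asks whether a given location can be entered.

A *bounded one-counter automaton over $K$* has a bound $M\in K$ and finitely many transitions $(l,p,g_1,g_2,l')$ with $p,g_1,g_2\in K$. Such a transition leads from $(l,c)$ to $(l',c+p)$ if $g_1\le c\le g_2$ and $0\le c+p\le M$. The reachability problem asks whether a given state can be reached from $(l_0,0)$.

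For our lower bound we use a simpler model. A *reflection system over $K$* has a finite set of *hubs*, numbered from $1$, and a finite set of *moves* $(a,t,b)$, where $a$ and $b$ are hubs and $t\in K$. A state is a pair $(a,x)$ with $x\ge0$. The move $(a,t,b)$ leads from $(a,x)$ to $(b,t-x)$, provided that $x\le t$. The reachability problem asks for a run from $(1,0)$ to $(2,0)$.

**Lemma 1.** *Reachability in reflection systems over $K$ reduces to reachability in two-clock timed automata over $K$ in which every guard is a single equality. It also reduces to reachability in bounded one-counter automata over $K$.*

*Proof.* Discard the moves with $t<0$, which are never enabled. The timed automaton represents $(a,x)$ by a location $(a,i)$, with clock $i$ equal to $x$ and the other clock equal to $0$. A move $(a,t,b)$ becomes an edge to $(b,3-i)$ that waits until clock $i$ equals $t$ and then resets it. A last edge from $(2,i)$ tests that clock $i$ is $0$.

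The one-counter automaton has bound $2M$, where $M$ exceeds all constants. It represents $(a,x)$ by a location $(a,\pm)$ with counter $M\pm x$. From $(a,+)$ it tests $c\le M+t$, subtracts $t$, and enters $(b,-)$. From $(a,-)$ it tests $c\ge M-t$, adds $t$, and enters $(b,+)$. It begins by adding $M$, and it ends by testing $c=M$ at $(2,\pm)$. ∎

## 3 Fields of degree at most two

Suppose that all constants lie in $\mathbb Q+\mathbb Q\alpha$, where $\alpha$ is an irrational real algebraic number. Every real field of degree at most two is contained in such a set. After scaling, the constants lie in the dense group $\Gamma=\mathbb Z+\mathbb Z\alpha$.

As in [8], we describe two clocks by their difference. We cannot discretise time, so we must allow this difference to change by any amount from an interval. An *interval system* has finitely many locations, and states $(q,c)$ where $c$ is a real number in a fixed range $[-M,M]$. Its transitions have the form $(p,I,J,I',q)$, where $I$, $J$ and $I'$ are non-empty bounded intervals with endpoints in $\Gamma$, and $I,I'\subseteq[-M,M]$. Such a transition leads from $(p,c)$ to $(q,c')$ whenever
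$$c\in I,\qquad c'-c\in J,\qquad c'\in I'.$$
It is *rigid* if $J$ is a single point. We ask whether a target location is reachable from $(l_0,0)$. The following lemma is proved in Appendix A.

**Lemma 2.** *For constants in $\Gamma$, reachability in two-clock timed automata and in bounded one-counter automata reduces to reachability in interval systems.*

Call a set of states *simple* if it is a finite union of sets $\{q\}\times I$, where $I$ is an interval with endpoints in $\Gamma$. A bounded element of $\Gamma$ is determined, up to finitely many choices, by its coefficient of $\alpha$. Hence a run of rigid transitions is the run of a finite automaton that walks along a Sturmian word. This gives the next lemma, proved in Appendix B.

**Lemma 3.** *Given simple sets $S$ and $S'$, it is decidable whether a possibly empty run of rigid transitions leads from $S$ to $S'$.*

The non-rigid transitions produce whole intervals of values. The endpoints of these intervals are limits of reachable values, and in Appendix C we show that they still lie in $\Gamma$.

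**Lemma 4.** *The set consisting of the initial state, and of all states entered from a reachable state by a non-rigid transition, is simple.*

**Theorem 5.** *Let $\alpha$ be a real algebraic number. Reachability is decidable for two-clock timed automata, and for bounded one-counter automata, with constants in $\mathbb Q+\mathbb Q\alpha$.*

*Proof.* We may assume that $\alpha$ is irrational, and by Lemma 2 we may consider an interval system. We run two searches in parallel. The first enumerates paths to the target, and checks each by solving linear inequalities.

The second enumerates the simple sets $F$ that contain the initial state. Let $F'$ consist of the states at the target location, and the states from which a non-rigid transition leads outside $F$. This is a computable simple set. By Lemma 3, we can check that no rigid run leads from $F$ to $F'$. If the check succeeds, then the states reachable from $F$ by rigid runs form a set that is closed under all transitions and avoids the target. Conversely, if the target is unreachable, then the set from Lemma 4 passes the check. So exactly one search succeeds. ∎

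## 4 Printers

**Outline.** We now turn to undecidability. Consider a real number that is close to an integer. Comparisons with suitable thresholds see only the integer, so we can use it as an ordinary bounded counter. Meanwhile, small corrections to the updates accumulate unseen. If the integer is cleared at the end, then the whole computation acts like one move whose constant is the sum of the corrections. We say that the computation has *printed* that move.

**Formal definition.** A *printer* has a finite set of locations. Its *hubs* are the pairs consisting of a location and one of eight *colours*. We number the hubs from $1$ to $N$, so that hubs $1$ and $2$ have different colours, and we identify each hub with its number. We put
$$B=5N^2,\qquad \eta=\frac1{8B}.$$

Each location $l$ has a non-empty *range* $[g_l,h_l)$ with integer endpoints. There are locations $\mathsf{start}$ and $\mathsf{final}$, both with range $[0,B)$. A state is a pair $(l,z)$, where $z$ is an integer in the range of $l$. A transition $(l,p,o,l')$ has an *update* $p\in\mathbb Z$ and an *output* $o\in K$. It leads from $(l,z)$ to $(l',z+p)$ if both are states. We require the control graph to be acyclic, apart from self-loops with negative updates.

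The output of a run is the sum of the outputs of its transitions. The printer is *quiet* if every transition, and every run from any state, has output at most $\eta$ in absolute value. It *prints* the move $(a,t,b)$ if it has a run with output $t$ from $(\mathsf{start},a)$ to $(\mathsf{final},Nb)$.

**Simulation by a reflection system.** Choose four distinct colours, arranged as an *outer* pair $(X,Y)$ and an *inner* pair $(X',Y')$. Each location $l$ has an upper hub $l^+=(l,X')$ and a lower hub $l^-=(l,Y')$. We give these hubs the thresholds
$$\theta(l^+)=h_l-1+\frac{l^+}{B},\qquad \theta(l^-)=g_l-\frac{l^-}{B}.$$
We also put $\theta(a)=a$ for hubs $a$ of colour $X$, and $\theta(b)=Nb$ for hubs $b$ of colour $Y$. The *implementation* of the printer is the reflection system with the following moves.

- An *entry* move $(a,\ \theta(a)-\theta(\mathsf{start}^-),\ \mathsf{start}^-)$ for each hub $a$ of colour $X$.
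- A *check* move $(l^-,\ \theta(l^+)-\theta(l^-),\ l^+)$ for each location $l$.
- A *step* move $(l^+,\ \theta(l^+)-\theta(m^-)+p+o,\ m^-)$ for each transition $(l,p,o,m)$.
- An *exit* move $(\mathsf{final}^+,\ \theta(\mathsf{final}^+)-\theta(b),\ b)$ for each hub $b$ of colour $Y$.

A state $(a,x)$ is *low* if $x\le\eta$. The thresholds of the inner hubs have distinct non-zero fractional parts. As a result, a run between low states must simulate a complete run of the printer. The details are in Appendix D.

**Lemma 6.** *Let $G$ be the implementation of a quiet printer.*

1. *If the printer prints $(a,t,b)$, where $a$ has colour $X$ and $b$ has colour $Y$, then $G$ has a run from $(a,x)$ to $(b,t-x)$ whenever $0\le x\le t$.*
2. *Suppose that $G$ has a non-empty run from a low state $(a,x)$ to a low state $(b,x')$. Then the run has at least three moves, $a$ has colour $X$, $b$ has colour $Y$, and the printer prints $(a,x+x',b)$.*

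## 5 Outline Of The Construction

We will define printers $\mathcal P_0,\mathcal P_1,\dots$ with the same locations, and a small number $u>0$. The implementation of $\mathcal P_n$, scaled by $u^n$, is called *level $n$*. Only finitely many moves are given explicitly. Every other move is printed by an earlier level.

**Reusing the hubs.** By Lemma 6, a level only supplies moves from its colour $X$ to its colour $Y$. We let the outer pair cycle through all $56$ ordered pairs of distinct colours. The moves of a level are then printed jointly by the $56$ preceding levels. A move that is printed early has a tiny constant, so it connects only low states until its own level is reached.

**Printing a printer.** Almost every move is described by an integer, called its *recipe*. A printer can load any recipe into its counter. It then either builds the move that the recipe describes, or prints the move that loads the same recipe at the next level. The loading transitions are parallel, so they need no locations of their own, and they are copied, so they need no recipes of their own. This keeps the definition from being circular.

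**Running a machine.** One further move stores a queue $\sigma_1\sigma_2\dots\sigma_m$ as the number $\sigma_1+\sigma_2u+\dots+\sigma_mu^{m-1}$. The first symbol lands in the integer counter, where it is read. The other symbols pass to the output, and so arrive at the next level shifted by one place. To append a symbol, the printer needs the number $u^m$, which must shrink as the queue grows.

**Why degree three?** A printer has only addition, and yet it must produce numbers that are much smaller than its own outputs. In a number field it can do so by cancellation. If the degree is at least three, then there is a number $w=O(L^{-2})$ whose integer coordinates are at most $L$. We take $u=w^2$, and we lengthen the queue at every second level. It then suffices to multiply by $w^2$ and by $w^3$, which leads to the following sizes.

| Quantity | Size |
|---|---|
| Additions needed for one multiplication | $O(L^3)$ |
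| Largest constant in an implementation | $O(L^3)$ |
| Scale $u$ of the next level | $O(L^{-4})$ |
| Largest constant of the next level, after scaling | $O(L^{-1})$ |

So for large $L$, the next level fits among the low states of the current one. In a quadratic field $w$ is at least of order $L^{-1}$, and the last quantity does not tend to zero.

## 6 Formal Definition and Proof

Fix $K=\mathbb Q(\alpha)$, where $\alpha$ is a real algebraic integer of degree $d\ge3$.

**Queue machines.** A *queue machine* has finite sets of states and symbols, each numbered from $0$. The symbol $0$ is the *blank*. At time $0$ the queue holds one blank. At time $n$ the machine removes the first symbol, changes state, and appends two symbols if $n$ is even, or one if $n$ is odd. Its action is determined by its state, the removed symbol, and the parity of $n$. Thus the queue at time $n$ has length
$$m_n=1+\lceil n/2\rceil .$$
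There is an accepting state $q_{\mathrm{acc}}$. We only use machines that never leave this state, and whose queue is entirely blank whenever they are in it. Appendix E proves the following lemma.

**Lemma 7.** *The halting problem reduces to deciding whether such a queue machine enters $q_{\mathrm{acc}}$.*

Fix such a machine.

**The schedule.** A *type* is an ordered pair of distinct colours. There are $56$ types, and each is disjoint from $30$ others. By Dirac's theorem [4], a graph on $v\ge3$ vertices with minimum degree at least $v/2$ has a Hamiltonian cycle. So there is a sequence of types $T_n=(X_n,Y_n)$, for $n\in\mathbb Z$, that has period $56$, lists each type once per period, and has $T_n$ disjoint from $T_{n-1}$.

We write $G_n$ for the implementation of $\mathcal P_n$ with outer pair $T_n$ and inner pair $T_{n-1}$. The type of a move is the pair of colours of its hubs. The *delay* of a move of $G_m$ is the unique $k$ with $1\le k\le 56$ such that the move has type $T_{m-k}$. Step moves have delay $1$.

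**Seeds.** Let $L$ be a large integer, which we choose last. Constants in $O(\cdot)$ are computable from $\alpha$ and the machine, and do not depend on $L$ or on the level.

The $(L+1)^3$ numbers $c_0+c_1\alpha+c_2\alpha^2$ with integers $0\le c_i\le L$ are distinct, and lie in an interval of length $O(L)$. Let $w>0$ be the least difference between two of them. Then $w=O(L^{-2})$, and we assume that $w<1$. Put $u=w^2$. For $e\in\{2,3\}$ and $0\le i<d$ we have
$$w^e\alpha^i=\sum_{j=0}^{d-1}c_{eij}\,\alpha^j,\qquad c_{eij}\in\mathbb Z,\qquad c_{eij}=O(L^3).\tag{1}$$

The *base numbers* are the powers $B^f$ for $-1\le f\le11$, and the numbers $|c_{eij}|B$. A *term* is a base number times an integer of absolute value less than $B$.

A *seed* is either $0$, or an expression
$$\pm\alpha^i\beta w^k\qquad(0\le i<d,\quad \beta\text{ a base number},\quad 2\le k\le112),$$
marked as *fixed* or *sinking*. The value $s[n]$ of a seed $s$ at level $n$ is the value of its expression, multiplied by $w^n$ if $s$ is sinking. A seed is *deep* if $k\ge4$. Seeds are fixed unless we say otherwise. We treat base numbers and seeds as formal names, so their number depends only on $d$.

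We have $u\cdot s[n+1]=w^e s[n]$, where $e=2$ for a fixed seed and $e=3$ for a sinking one. Hence every seed $s$ has a *renewal*, which is a list of $d$ pairs $(c_j,r_j)$ of natural numbers and seeds such that
$$u\cdot s[n+1]=\sum_j c_j\,r_j[n]\qquad\text{for all }n.\tag{2}$$
If $s$ is deep, then we obtain its renewal from (1). In this case $c_j=|c_{eij}|$ and every $r_j$ is deep. Otherwise $w^es$ is itself a seed, and we use the pair $(1,w^es)$, padded with pairs $(0,0)$.

A *mode* is a tuple $\mu=(s_0,s_1,\dots,s_8)$ of seeds. We number the modes from $0$, and identify each with its number.

**Instructions.** We describe $\mathcal P_n$ using five instructions. Each occurrence of an instruction has its own locations. Updates and outputs that we do not mention are $0$. Digits are taken in base $B$.

- $\mathsf{take}(c,U)$ enters a location with range $[c,c+U)$, and then subtracts $c$ to enter a location with range $[0,U)$.
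- $\mathsf{drain}(f,s)$ enters a location with range $[0,B^{f+1})$, which has a self-loop with update $-B^f$ and output $s[n]$. It then enters a location with range $[0,B^f)$. This clears digit $f$, and outputs that digit times $s[n]$.
- $\mathsf{emit}(c,s)$ adds $cB$ to enter a location with range $[0,cB+B)$, which has a self-loop with update $-B$ and output $s[n]$. It then enters a location with range $[0,B)$. If the counter was in $[0,B)$, this leaves it unchanged and outputs $c\cdot s[n]$.
- $\mathsf{shift}$ enters a location with range $[0,B^2)$, which has a self-loop with update $1-B$. It then enters a location with range $[0,B)$. For natural numbers $a,\kappa$ with $a+\kappa+1<B$, this turns the counter $a+\kappa B$ into $a+\kappa$.
- $\mathsf{close}(a,b)$ adds $\kappa(a,b)=Nb-a$ and enters $\mathsf{final}$.

Note that $0\le\kappa(a,b)<N^2$. Since two hubs differ by less than $N$, for all hubs we have
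$$a'+\kappa(a,b)=Nb'\iff (a',b')=(a,b).\tag{3}$$

**The printers.** The printer $\mathcal P_n$ has a location $\mathsf{load}$ with range $[0,B^{11})$, and a location $\mathsf{head}$ with range $[0,B^3)$. Suppose that at time $n$ the machine has state $q$ and queue $\sigma_1\dots\sigma_{m_n}$, and put $Q_n=\sum_i\sigma_iu^{i-1}$. Two kinds of transition leave $\mathsf{start}$.

- There is a *recipe transition* $(\mathsf{start},\rho,0,\mathsf{load})$ for each $\rho$ in a set $D$, which is defined below and does not depend on $n$.
- There is one *queue transition* $(\mathsf{start},\ Bq+B^2\sigma_1,\ B^2(Q_n-\sigma_1),\ \mathsf{head})$.

The rest of the printer consists of the following branches.

*Build.* For each mode $\mu=(s_0,\dots,s_8)$, a branch from $\mathsf{load}$ performs
$$\mathsf{take}(\mu B^{10},B^{10});\ \ \mathsf{drain}(9,s_8);\ \dots;\ \mathsf{drain}(2,s_1);\ \ \mathsf{shift}.$$
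It then performs $\mathsf{emit}(c_j,r_j)$ for each pair in the renewal of $s_0$, and enters $\mathsf{final}$.

*Copy.* With $a=(\mathsf{start},X_n)$ and $b=(\mathsf{load},Y_n)$, a branch from $\mathsf{load}$ performs
$$\mathsf{drain}(10,B^{10}u);\ \dots;\ \mathsf{drain}(1,Bu);\ \ \mathsf{emit}(B-1,u);\ \ \mathsf{emit}(a+b,u/B);\ \ \mathsf{close}(a,b).$$

*Advance.* There is a branch from $\mathsf{head}$ for every state $q$ and symbol $\sigma$. Suppose that, on $q$, $\sigma$ and the parity of $n$, the machine enters $q'$ and appends $\tau_1\tau_2$, or just $\tau_1$ if $n$ is odd. In the odd case put $\tau_2=0$. Let $r_1$ be the sinking seed $B^2w^2$ if $n$ is even, and the sinking seed $B^2w^3$ if $n$ is odd. Let $r_2$ be the sinking seed $B^2w^4$. With $a=(\mathsf{start},X_n)$ and $b=(\mathsf{head},Y_n)$, the branch performs
$$\begin{gathered}\mathsf{take}(Bq+B^2\sigma,B);\ \ \mathsf{emit}(q',Bu);\ \ \mathsf{emit}(\tau_1,r_1);\ \ \mathsf{emit}(\tau_2,r_2);\\ \mathsf{emit}(B-1,u);\ \ \mathsf{emit}(a+b,u/B);\ \ \mathsf{close}(a,b).\end{gathered}$$

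*Accept.* A branch from $\mathsf{head}$ performs $\mathsf{take}(Bq_{\mathrm{acc}},B);\ \mathsf{close}(1,2)$.

The set of locations depends only on $d$ and the machine. Hence $N$, $B$ and $\eta$ are fixed before $L$ and $D$ are chosen. Every mode, state and symbol has a branch of its own, so its number is less than $N$.

**The recipes.** A move of $G_m$ is *ordinary* unless it is the step move of a recipe transition or of the queue transition. Every endpoint of a range is a sum of at most two terms, and so is every update in a branch. The summand $-1$ in an upper threshold is one more term, and the fractions in two thresholds together make another. The thresholds of the outer hubs are single terms. So every ordinary move of $G_m$ has the form
$$\bigl(a,\ t+s_0[m],\ b\bigr),\qquad t=\sum_{i=1}^8\pm v_i\beta_i,$$
where $0\le v_i<B$, the $\beta_i$ are base numbers, and $s_0$ is a seed. For entry, check and exit moves, $s_0=0$. The list of these data depends only on $m\bmod56$, which determines both the colours and the parity of $m$.

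Let $k$ be the delay of this move. Let $s_i$ be the fixed seed $\pm\beta_iw^{2k}$, with the sign taken from $t$, and let $\mu=(s_0,\dots,s_8)$. The *recipe* of the move is
$$\rho=\kappa(a,b)\,B+\sum_{i=1}^8v_iB^{i+1}+\mu B^{10}.$$
We let $D$ be the set of recipes of the ordinary moves of $G_0,\dots,G_{55}$. The ordinary moves do not depend on $D$, so this completes the definition.

**What the printers print.** The moves that level $n$ has to supply are
$$O_n=\{(a,u^kt,b)\ :\ 1\le k\le56,\text{ and }(a,t,b)\in G_{n+k}\text{ has type }T_n\}.$$

**Lemma 8.** *The moves of type $T_n$ printed by $\mathcal P_n$ are exactly the moves in $O_n$, together with $(1,0,2)$ if this move has type $T_n$ and the machine is in state $q_{\mathrm{acc}}$ at time $n$.*

*Proof.* Consider a run that starts with a hub number $a'$ in its counter. Every branch that it can complete ends with a counter $a'+\kappa(a,b)$, where $a$ and $b$ are given by the branch or by the loaded recipe. By (3), the run prints a move exactly when $a'=a$, and that move leads from $a$ to $b$. It remains to compute the outputs.

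Suppose that the run loads the recipe $\rho$ of an ordinary move $(a,t+s_0[m],b)$ with delay $k$. Exactly one build branch is open. By (2), its output is
$$\sum_{i=1}^8v_is_i[n]+u\cdot s_0[n+1]=u^k\bigl(t+s_0[n+k]\bigr),$$
because either $s_0=0$ or $k=1$. The printed move has type $T_n$ if and only if $n+k\equiv m\pmod{56}$. So the build branches give exactly the members of $O_n$ that come from ordinary moves.

The copy branch is also open. For its own hubs $a$ and $b$, it outputs
$$u\Bigl(B-1+\frac{a+b}B+\rho\Bigr).$$
These hubs are $\mathsf{start}^+$ and $\mathsf{load}^-$ in $G_{n+1}$, and the expression in brackets is the constant of the step move that loads $\rho$ there. So the copy branch gives exactly the members of $O_n$ that come from recipe transitions.

Now suppose that the run takes the queue transition. Exactly one advance branch is open, namely the one for the actual state and first symbol at time $n$. We have $u^{m_n}=w^{n+2}$ for even $n$, and $u^{m_n}=w^{n+3}$ for odd $n$. Therefore
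$$B^2(Q_n-\sigma_1)+\tau_1r_1[n]+\tau_2r_2[n]=B^2\bigl(Q_n-\sigma_1+\tau_1u^{m_n}+\tau_2u^{m_n+1}\bigr)=uB^2Q_{n+1}.$$
The total output is thus
$$u\Bigl(B-1+\frac{a+b}B+Bq'+B^2Q_{n+1}\Bigr).$$
This is $u$ times the constant of the step move for the queue transition in $G_{n+1}$, and it gives the last member of $O_n$.

Finally, the accept branch is open exactly when the machine is in state $q_{\mathrm{acc}}$. The queue is then blank, so the output is $0$, and the printed move is $(1,0,2)$. ∎

**Lemma 9.** *One can compute an $L$ such that every $\mathcal P_n$ is quiet, and $|ut|\le\eta$ for every constant $t$ of every $G_n$.*

*Proof.* Base numbers are $O(L^3)$. So the value of any seed is $O(L^3w^2)=O(L^{-1})$, and the value of a deep seed is $O(L^3w^4)=O(L^{-5})$. The output of the queue transition is $O(u)$.

A run from any state visits $O(1)$ different locations. The ranges ensure that a self-loop with non-zero output is taken fewer than $B$ times, unless it belongs to the renewal of a deep seed. In that case it is taken $O(L^3)$ times, and it outputs a deep seed. Hence every transition and every run has output $O(L^{-1})$.

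Every constant $t$ of $G_n$ is $O(L^3)$, and $u=O(L^{-4})$, so $ut=O(L^{-1})$. Since $\eta$ does not depend on $L$, every sufficiently large $L$ works. ∎

**The reflection system.** Fix this $L$. The moves that are *waiting* at level $n$ are
$$W_n=\{(a,u^{m-n}t,b)\ :\ m>n,\text{ and }(a,t,b)\in G_m\text{ has delay greater than }m-n\}.$$
Let $S_n=G_n\cup W_n$. This is a finite reflection system, because delays are at most $56$, and $S_0$ can be computed from the machine. Write $uS$ for the system $S$ with all constants multiplied by $u$. The system $uS_{n+1}$ consists of the scaled moves of the $G_m$ with $m>n$ whose delay is at least $m-n$. Separating those whose delay equals $m-n$ gives
$$uS_{n+1}=W_n\cup O_n.\tag{4}$$

**Lemma 10.** *The system $S_0$ has a run from $(1,0)$ to $(2,0)$ if and only if the machine enters $q_{\mathrm{acc}}$.*

*Proof.* Call a run from $(1,0)$ to $(2,0)$ *successful*. Scaling a system preserves its successful runs and their lengths.

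Suppose that the machine enters $q_{\mathrm{acc}}$. It stays there, so it is in that state at some time $n$ for which $T_n$ is the type of $(1,0,2)$. By Lemmas 8 and 6(1), $G_n$ has a successful run, and hence so does $S_n$. By the same lemmas, each use of a move of $O_j$ can be replaced by a run of $G_j$. So (4) turns a successful run of $S_{j+1}$ into one of $S_j$. Repeating this for $j=n-1,\dots,0$ gives a successful run of $S_0$.

Now suppose that the machine never enters $q_{\mathrm{acc}}$, and consider a successful run of some $S_n$. By Lemma 9, the constants in $W_n$ are at most $\eta$, so waiting moves begin and end at low states. The first and last states of the run are also low. Hence every maximal stretch of moves from $G_n$ leads from a low state to a low state. By Lemmas 6(2) and 8, the stretch has at least three moves, and can be replaced by a single move of $O_n$.

By (4), these replacements give a successful run of $S_{n+1}$. The new run is strictly shorter, unless the old one used only waiting moves, in which case it is the same run rescaled. No move waits for $56$ levels. So if we start from a successful run of $S_0$ and repeat this process, then the length never increases, and it decreases at least once in every $56$ levels. This is impossible. ∎

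Lemmas 7 and 10 give our main theorem.

**Theorem 11.** *Let $K$ be a real number field of degree at least three. The halting problem reduces to reachability in reflection systems over $K$.*

Reachability is recursively enumerable in all of our models, since a fixed path can be checked by solving linear inequalities over $K$. Combining Theorem 11 with Lemma 1 and Theorem 5, we obtain the classification.

**Corollary 12.** *Let $K$ be a real number field.*

- *If $K$ has degree at most two, then reachability is decidable for two-clock timed automata over $K$, and for bounded one-counter automata over $K$.*
- *If $K$ has degree at least three, then both problems are complete for the recursively enumerable sets. For timed automata, this holds even if every guard is a single equality.*

## A Proof of Lemma 2

A bounded one-counter automaton is already an interval system with rigid transitions. One extra transition tests for the target value.

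Given a timed automaton with clocks $x$ and $y$, let $M$ be an integer larger than all of its constants. We first bound the clocks. For each clock, we add edges that reset it when it equals $M$ and set a flag in the location. While the flag is set, the original comparisons treat that clock as larger than every constant. An original reset clears the flag. We add $x\le M\wedge y\le M$ to every guard.

Next, we split each edge that resets both clocks into two edges. The first resets $x$, and the second tests $x=0$ and resets $y$. We also add an edge from the target to a new target, which resets one clock. These new edges carry the bounds on the clocks too. None of these changes affects reachability.

Just after a reset one clock is $0$, so both clocks are determined by $c=x-y\in[-M,M]$. Between two consecutive resets, any cycle of edges can be replaced by waiting. So we only need the finitely many paths that consist of a simple path without resets, followed by one edge with a reset.

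Fix such a path. Let $t_x$ and $t_y$ be the times of the previous resets of the two clocks, so that $c=t_y-t_x$. Let $t_1,\dots,t_k$ be the times of the edges. The guards, and the conditions $t_x,t_y\le t_1\le\dots\le t_k$, are bounds on differences of these variables. Eliminating $t_1,\dots,t_{k-1}$ either shows that the path is infeasible, or leaves interval constraints with endpoints in $\Gamma$ on
$$t_y-t_x,\qquad t_k-t_x,\qquad t_k-t_y.$$
If the last edge resets $y$, then these differences are $c$, $c'$ and $c'-c$. If it resets $x$, then they are $c$, $c-c'$ and $-c'$. In both cases the path becomes one transition of an interval system. ∎

## B Proof of Lemma 3

We use the following theorem of Semenov [13]; see also [11]. Let $s$ be a computable infinite word over a finite alphabet. Suppose that there is a computable function $f$ such that every factor of $s$ of length $m$ occurs in every factor of length $f(m)$. Then the monadic second-order theory of $(\mathbb N,<,s)$ is decidable.

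We apply it to the two-letter word $s(n)=\lfloor(n+1)\alpha\rfloor-\lfloor n\alpha\rfloor$. The points $0,-\alpha,\dots,-m\alpha$ cut the circle $\mathbb R/\mathbb Z$ into half-open arcs. The factor of length $m$ at position $n$ is determined by the arc that contains $n\alpha$. We can compute an $F$ such that the gaps between the points $0,\alpha,\dots,F\alpha$ are shorter than every arc. Then any $F+1$ consecutive multiples of $\alpha$ visit every arc, so $f(m)=F+m$ satisfies the hypothesis. Since $s(-n-1)=s(n)$ for $n\ge1$, folding the integers at $0$ shows that the monadic theory of $(\mathbb Z,<,0,s)$ is also decidable.

For a fixed path of rigid transitions, the initial values for which it leads from $S$ to $S'$ form a finite union of intervals with endpoints in $\Gamma$. If this set is non-empty, then it meets $\Gamma$. So we need only consider values in $\Gamma$.

Each such value can be written uniquely as $k+\{n\alpha\}$, where $k,n\in\mathbb Z$ and braces denote the fractional part. Values are bounded, so we can store $k$ in the location. Adding $i+j\alpha$ changes $n$ to $n+j$, and adds
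$$i+\lfloor(n+j)\alpha\rfloor-\lfloor n\alpha\rfloor$$
to $k$. This amount is determined by the letters of $s$ within distance $|j|$ of $n$. To compare the value with a constant, we subtract the constant and test the sign. The number $k+\{n\alpha\}$ is non-negative exactly when $k\ge0$, and zero exactly when $k=n=0$.

Thus the rigid transitions, and the sets $S$ and $S'$, are definable in $(\mathbb Z,<,0,s)$. A set of states is a finite tuple of subsets of $\mathbb Z$. The required run exists if and only if every set of states that contains $S$ and is closed under rigid transitions meets $S'$. This is a monadic second-order sentence. ∎

## C Proof of Lemma 4

Let $R_q$ be the set of values reachable at location $q$. Call $(q,e)$ a *right end with gap $\gamma>0$* if $e$ lies in the closure of $R_q$, and $R_q$ does not meet $(e,e+\gamma)$. Left ends are defined symmetrically.

**Lemma 13.** *If $(q,e)$ is a right end or a left end, then $e\in\Gamma$.*

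*Proof.* By symmetry we consider right ends. Suppose that some right end lies outside $\Gamma$. Let $E\subseteq\Gamma$ be the finite set of endpoints of the intervals $I$ and $I'$ in the transitions. For each location $q$ and each $v\in E$, there is at most one right end $(q,e)$ such that $e<v$ and $R_q$ does not meet $(e,v)$. So every sufficiently small $\gamma>0$ has the following property:

> (∗) If $(q,e)$ is a right end, $e<v\in E$, and $R_q$ does not meet $(e,v)$, then $v>e+\gamma$.

Fix such a $\gamma$, small enough that the set $Z$ of right ends $(q,e)$ with gap $\gamma$ and $e\notin\Gamma$ is non-empty. Two members of $Z$ at the same location are at least $\gamma$ apart, so $Z$ is finite.

Let $(q,e)\in Z$. Say that a transition $(p,I,J,I',q)$ *approaches* $e$ if, for every $\zeta>0$, it leads from a value in $R_p$ to a value in $(e-\zeta,e]$. Consider such a transition, and put $j=\sup J$ and $e'=e-j$. We show that $(p,e')\in Z$.

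The number $e$ lies in the closure of $I'$ and outside $\Gamma$, so it lies in the interior of $I'$. By (∗), $I'$ contains $(e,e+\gamma)$. Suppose that the transition leads from $x\in R_p$ to some $y\le e$. The interval $x+J$ contains $y$, and it cannot meet $(e,e+\gamma)$. Hence
$$y-j\le x\le e'.\tag{5}$$
It follows that $e'$ lies in the closure of $R_p\cap I$. Since $e'\notin\Gamma$, it lies in the interior of $I$. No $x\in R_p\cap I$ lies in $(e',e'+\gamma)$, because then $x+J$ would meet $(e,e+\gamma)$. So $(p,e')$ is a right end, and (∗) rules out $\sup I\le e'+\gamma$. Therefore $(p,e')$ has gap $\gamma$, and it belongs to $Z$.

Now let $U$ be the union of the sets $\{q\}\times(e-\zeta,e]$ over all $(q,e)\in Z$. Choose $\zeta>0$ so small that $U$ does not contain the initial state, and that only transitions approaching $e$ lead from a reachable state into $\{q\}\times(e-\zeta,e]$. By (5), every reachable predecessor of a state in $U$ is again in $U$. So no state in $U$ is reachable. But $R_q$ meets $(e-\zeta,e]$ for every right end $(q,e)$, which is a contradiction. ∎

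To prove Lemma 4, fix a non-rigid transition $(p,I,J,I',q)$. The values that it produces from reachable states form the set $A\cap I'$, where $A=(R_p\cap I)+J$. The set $A$ is bounded, and it is a union of intervals of the same positive length $|J|$. So it has finitely many connected components.

Let $e$ be the right endpoint of a component, and put $e'=e-\sup J$. Then $e'$ lies in the closure of $R_p\cap I$. No $x\in R_p\cap I$ lies in $(e',e'+|J|)$, since $e$ would then be an interior point of $x+J$. So either $e'=\sup I$, or $(p,e')$ is a right end. In both cases $e'\in\Gamma$, and hence $e\in\Gamma$. Left endpoints are symmetric. Taking the union over all non-rigid transitions, and adding the initial state, gives a simple set. ∎

## D Proof of Lemma 6

Define the *reading* of a state $(a,x)$ to be $\theta(a)-x$ if $a$ has colour $X$ or $X'$, and $\theta(a)+x$ if $a$ has colour $Y$ or $Y'$. Substitution shows that entry, check and exit moves preserve the reading, and that a step move adds $p+o$ to it. A move into a hub $b$ is enabled exactly when the new reading is at most $\theta(b)$, if $b$ is an upper hub, or at least $\theta(b)$ otherwise.

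**Part 1.** We start with an entry move, follow the run of the printer using check and step moves, and finish with an exit move. The printer is quiet, so $x\le t\le\eta$, and the reading is always within $2\eta<1/B$ of the printer's counter. We have $\theta(l^-)\le g_l-1/B$ and $\theta(l^+)\ge h_l-1+1/B$, so all moves into inner hubs are enabled. The last reading is $Nb+t-x$. Hence the exit move is enabled, and it leads to $(b,t-x)$.

**Part 2.** Let $\varphi(l^+)=l^+/B$ and $\varphi(l^-)=-l^-/B$, and let $\varphi$ be $0$ on the outer hubs. Then $\theta-\varphi$ takes integer values and $|\varphi|\le1/4$. On the inner hubs, $\varphi$ is injective and non-zero.

Along the given run we maintain an integer $z$. It starts at $\theta(a)-\varphi(a)$, and each step move adds its update $p$. We claim that $z$ is in the range of $l$ whenever the run is at $l^+$, and that the reading $y$ always satisfies
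$$|y-z-\varphi(a)|\le3\eta.\tag{6}$$
We use induction along the run. By the inductive hypothesis, the step moves taken so far, except possibly the last, form a run of the printer. Their total output, including that of the last, is therefore at most $2\eta$ in absolute value. Since $x\le\eta$, this gives (6).

At $l^-$ we have $y\ge g_l-1/4$, so (6) gives $z>g_l-1$, and hence $z\ge g_l$. In the same way, $z\le h_l-1$ at $l^+$. A visit to $l^+$ either follows a visit to $l^-$ with the same $z$, or is the first state of the run, where $z=h_l-1$. This proves the claim.

The last state is low, so (6) gives $|z+\varphi(a)-\theta(b)|\le4\eta<1/B$ at the end of the run. The left-hand side is a multiple of $1/B$, so it is $0$. Thus $\varphi(a)=\varphi(b)$, and the final value of $z$ is $\theta(b)-\varphi(b)$.

If $\varphi(a)\ne0$, then $a=b$, and $z$ has returned to its initial value along a non-empty closed walk in the control graph. This is impossible, because every such walk consists of self-loops with negative updates. So $a$ and $b$ are outer hubs. No move enters a hub of colour $X$, and none leaves a hub of colour $Y$. Hence $a$ has colour $X$ and $b$ has colour $Y$, and the run contains an entry move, a check move and an exit move.

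By the claim, the step moves form a run of the printer from $(\mathsf{start},a)$ to $(\mathsf{final},Nb)$. The reading changes from $a-x$ to $Nb+x'$, so the output of that run is $x+x'$. ∎

## E Proof of Lemma 7

We simulate a deterministic Turing machine on an initially empty, one-way infinite tape. A configuration is written as a word of non-blank queue symbols, with one symbol for each cell, followed by an end marker. The Turing machine's state is attached to the scanned cell.

The queue machine keeps a buffer in its finite control, which initially holds the first configuration. Any symbols that it produces join the end of the buffer. At each step it moves as many symbols from the buffer to the queue as it is allowed to, and it appends blanks if there are too few. When it reads a blank, it produces nothing.

The machine works in sweeps. In one sweep it reads a configuration and produces the next one, extended by an empty cell. Each new cell depends on three adjacent old cells, so this needs only finite memory, and the production lags behind the reading by a bounded number of symbols.

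A sweep reads at least two symbols, and produces one more than it reads. Hence any $m$ consecutive steps produce at most $3m/2+C$ symbols, for an absolute constant $C$. As long as the buffer does not become empty, the same steps remove at least $(3m-1)/2$ symbols from it. So the buffer has bounded length, and it fits in the finite control. Every symbol that is produced is eventually read.

Once a halting configuration has been produced, the machine performs one more sweep, in which it produces nothing. When it has read the end marker, the buffer is empty and the queue is blank. It then enters $q_{\mathrm{acc}}$, stays there, and appends only blanks. So it enters $q_{\mathrm{acc}}$ if and only if the Turing machine halts. ∎
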